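# A Sharp Bernstein–von Mises Theorem for Plausible GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plausible GMM places a prior on the amount by which moment conditions fail and bases inference on a quasi-posterior. With $k$ parameters, $q$ moments and $T$ observations, Chernozhukov, Hansen, Kong and Wang approximate this quasi-posterior by a Gaussian mixture. They assume bounds on the approximation remainder and require $q^5(\log T)^4/(k^2T)\to0$. We obtain a Gaussian mixture approximation in total variation when $kq^2/T\to0$, with no assumption on the remainder. The result covers discontinuous moments, continuously updated weights, and local, global and singular priors on misspecification. We give an explicit rate and show, by a matching lower bound, that the dimension condition cannot be relaxed in this class of models.

## 1. Introduction

Moment restrictions in economics are often credible without being exact. Following the approach of Conley, Hansen and Rossi (2012) to instrumental variables, Chernozhukov, Hansen, Kong and Wang (2025, henceforth CHKW) give the violation $\mu$ of the restrictions a prior. They then form a joint quasi-posterior for $\mu$ and the structural parameter $\theta$, and call the procedure plausible GMM.

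The main result of CHKW, their Theorem 2, says that this quasi-posterior is close to a mixture over $\mu$ of Gaussian laws for $\theta$. For convergence in total variation it requires
$$
\frac{k^3(\log T)^8}{T}\to0,\qquad \frac{q^5(\log T)^4}{k^2T}\to0. \tag{1}
$$
It also assumes bounds on the difference between the two log densities (their Assumption 8). Their sufficient conditions for those bounds require twice differentiable sample moments, which excludes instrumental variable (IV) quantile regression, one of their two applications.

In this paper, we derive the approximation from a condition of continuity in mean that allows discontinuous moments. For standard local and global priors and $q\ge\log T$, the total variation error is $O_p((kq^2/T)^{1/4})$. With a fixed number of parameters, the admissible number of moments thus rises from about $T^{1/5}$ to $o(T^{1/2})$. We also construct a model in which no Gaussian approximation has a better rate. The main difficulty is that the mixing weights over $\mu$ depend exponentially on the data, so a bound at each fixed $\mu$ does not suffice.

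Our work is closely related to the theory for the dogmatic prior $\mu\equiv0$, which goes back to Chernozhukov and Hong (2003). In growing dimension, Belloni and Chernozhukov (2009) and Li and Jiang (2016) allow non-smooth moments, under design conditions different from ours, and require at least $k^4/T\to0$ up to logarithms. Katsevich (2025) reaches $k^2/T\to0$ for posteriors with smooth log densities. Our lower bound shows that this range does not extend to discontinuous moments.

Within the literature on misspecification, Jiang (2017) obtains total variation limits in fixed dimension when the violation has a fixed prior density. Armstrong and Kolesár (2021), Andrews, Barnhard and Carlson (2026) and Kline (2026) study the complementary questions of estimation and coverage.

Our method combines interpolation with a leave-one-out argument, as in the cavity method for spin glasses (Talagrand, 2011). Sáenz and Sur (2026) use leave-one-out arguments for posteriors in generalized linear models. We also use the dual form of the continuously updated criterion from Newey and Smith (2004).

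Section 2 describes the model and the main idea. Section 3 states the results, Section 4 concludes, and Section 5 contains the proofs.

## 2. The Approach: Main Ideas

### 2.1. Plausible moment restriction model

Let $Z_1,\dots,Z_T$ be i.i.d., and let $\Theta\subset\mathbb R^k$ be compact and convex with nonempty interior. For a moment function $g$ with values in $\mathbb R^q$, $q\ge k$, let $m(\theta)$ and $\Omega(\theta)$ be the mean and variance of $g(Z_t,\theta)$. Let $\widehat m(\theta)$ and $\widehat\Omega(\theta)$ be the sample mean and variance. Write $G=\partial m/\partial\theta^\top$ and $\Gamma=m(\Theta)$.

The prior is $\Pi(d\theta,d\mu)=\pi(\theta)\,d\theta\,\Pi_0(d\mu)$, where $\Pi_0$ need not have a density. Given a weighting matrix $\widehat W(\theta)$ with population counterpart $W(\theta)$, the quasi-posterior is
$$
p_T(d\theta,d\mu)\propto\exp\Big\{-\frac T2\|\widehat m(\theta)-\mu\|^2_{\widehat W(\theta)}\Big\}\Pi(d\theta,d\mu),
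$$
where $\|v\|_A^2=v^\top Av$.

### 2.2. The approximating mixture

Let $\theta_\mu^\circ$ minimize $\|m(\theta)-\mu\|$ over $\Theta$, and put $A_\mu=W(\theta^\circ_\mu)$. Let $\theta_\mu$ minimize $\|m(\theta)-\mu\|_{A_\mu}$, and put $G_\mu=G(\theta_\mu)$. The minimizers need not be unique. For $\mu\in\Gamma$, both solve $m(\theta)=\mu$. On $\Theta\times\mathbb R^q$, define
$$
N_T(d\theta,d\mu)\propto\exp\Big\{-\frac T2\|\widehat m(\theta_\mu)+G_\mu(\theta-\theta_\mu)-\mu\|^2_{W_\mu}\Big\}\pi(\theta_\mu)\,d\theta\,\Pi_0(d\mu).
$$
We consider two cases.

* **(a) Continuous updating:** $\widehat W=\widehat\Omega^{-1}$, $W=\Omega^{-1}$ and $W_\mu=\widehat W(\theta_\mu)$.
* **(b) General weights:** $\widehat W$ is arbitrary and $W_\mu=W(\theta_\mu)$.

Given $\mu$, the law $N_T$ is a Gaussian with variance $(TG_\mu^\top W_\mu G_\mu)^{-1}$, restricted to $\Theta$.

The mixture of CHKW is case (b) with $A_\mu=I$, multiplied by $\exp\{-\sqrt T\operatorname{dist}(\mu,\Gamma)\}$. This factor equals one on $\Gamma$, but in general it must be dropped. To see why, take $g(Z,\theta)=Z-(\theta,0)^\top$ with $Z\sim N(0,I_2)$, $\Theta=[-1,1]$, identity weights, flat $\pi$ and $\Pi_0=N(0,I_2)$. Then $p_T=N_T$ exactly. The extra factor would asymptotically multiply the Gaussian density of $u=\sqrt T\mu_2$ by $e^{-|u|}$, a change that does not vanish. Their Assumption 8 excludes this example.

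### 2.3. Averaging the remainder

The following intuition explains the rate. Let $\xi(\theta)=\sqrt T\{\widehat m(\theta)-m(\theta)\}$. The main error in the log density is the inner product of a residual of length $\sqrt q$ with the increment $\xi(\theta)-\xi(\theta_\mu)$. For quantile moments, each coordinate of this increment has variance of order $\|\theta-\theta_\mu\|\approx\sqrt{k/T}$.

The Cauchy–Schwarz inequality bounds the error by $q(k/T)^{1/4}$. If the two vectors were independent, the error would be only $\sqrt q\,(k/T)^{1/4}$. They are dependent, because the quasi-posterior selects $\mu$, and hence the residual, using the same data. We show that removing one observation changes this selection so little that the smaller order is correct.

## 3. Theoretical results

### 3.1. Notation

The model and prior may depend on $T$. The positive constants $c,C$ do not, and may change between occurrences. Matrix norms are operator norms unless marked $F$ for Frobenius. Suprema are assumed measurable, and minimizers are chosen measurably. For a measure $P$, write $P(f)=\int f\,dP$ and $P(f;B)=\int_Bf\,dP$.

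Let $\epsilon_t(\theta)=g(Z_t,\theta)-m(\theta)$, $F_t=\sup_\theta\|\epsilon_t(\theta)\|$ and $\rho(\theta,\mu)=\sqrt T\|m(\theta)-\mu\|$. Following CHKW, we use the total variation of moments norm
$$
\|p_T-N_T\|_{TVM(\kappa)}=\int\big(1+\|\sqrt T(\theta-\theta_\mu)\|^\kappa\big)\,d|p_T-N_T|.
$$
The assumptions involve deterministic sequences $s\ge q\vee\log T$ and $\ell\in[k,s]$. In the leading case, $s\asymp q\vee\log T$ and $\ell=k$.

### 3.2. Gaussian mixture approximation

**Assumption 1 (Identification).** The map $m$ is continuously differentiable, and $\|m(\theta)-m(\theta')\|\ge c\|\theta-\theta'\|$ on $\Theta$. The maps $G$ and $W$ are $C$-Lipschitz, $\|G\|\le C$, and $cI\le W\le CI$.

**Assumption 2 (Continuity in mean and tails).** For all unit vectors $u,v$ and all $\theta,\theta',\theta''\in\Theta$,
$$
\mathbb E\big[|u^\top\{\epsilon_1(\theta)-\epsilon_1(\theta')\}|\,|v^\top\epsilon_1(\theta'')|\big]\le C\|\theta-\theta'\|.
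$$
Moreover, $\mathbb E[F_1\mathbf 1\{F_1>b\}]\le C/T$ for $b=C\sqrt{T/s}$.

Neither assumption requires continuity of the sample moments. When $\|\Omega\|\le C$, the first part of Assumption 2 holds if the projections $u^\top\epsilon_1(\theta)$ are uniformly Lipschitz in $L^2$. It also holds for quantile moments (Lemma 1). We bound $W$ below by a constant, whereas CHKW allow a lower bound of order $1/k$.

**Assumption 3 (Uniform rates).** For a sequence $w_T\to0$ with $w_T\le C\sqrt{\ell/s}$,
$$
\sup_\Theta\|\xi\|=O_p(\sqrt s),\qquad \sup_\Theta\|G^\top W\xi\|=O_p(\sqrt\ell),\qquad \sup_\Theta\|\widehat W-W\|=O_p(w_T).
$$

The first bound is also assumed by CHKW, and it implies the second with $\ell=s$. No modulus of continuity is imposed on $\xi$ or $\widehat W$.

**Assumption 4 (Prior).** The function $\log\pi$ is $Cs$-Lipschitz on $\Theta$, and
$$
\Pi(\rho\le u)\le e^{Cu\sqrt s}\,\Pi(\rho\le\sqrt s)\qquad\text{for all }u\ge\sqrt s. \tag{2}
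$$

Condition (2) is a prior mass ratio condition in the style of Ghosal, Ghosh and van der Vaart (2000). It holds whenever $\Pi(\rho\le\sqrt s)\ge e^{-Cs}$, so the small-ball condition in Assumption 7 of CHKW gives it with $s\asymp q\log T$. Lemma 2 removes this logarithm for common priors.

**Theorem 1 (Rate of convergence in TVM norm).** *Let Assumptions 1–4 hold. Put*
$$
\varepsilon_T=(\ell s^2/T)^{1/4}\ \text{ in case (a)},\qquad \varepsilon_T=(\ell s^2/T)^{1/4}+sw_T\ \text{ in case (b)}.
$$
*If $\varepsilon_T\to0$, then for every fixed $\kappa\ge0$,*
$$
\|p_T-N_T\|_{TVM(\kappa)}=O_p(\ell^{\kappa/2}\varepsilon_T).
$$
*When $\ell=s$, the same conclusion holds with $A_\mu=I$.*

*Proof.* See Section 5.2.

In the leading case, continuous updating gives convergence in total variation whenever $kq^2/T\to0$. This is weaker than the second condition in (1) by the factor $(q/k)^3(\log T)^4$. With $s\asymp q\log T$, the requirement is $kq^2(\log T)^2/T\to0$, which is still weaker than (1). The population-weighted mixture with the Euclidean projection is valid when $s^3/T\to0$ and $w_T\le C\sqrt{s/T}$.

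When $\ell$ is bounded, the same dimension condition gives convergence for every $\kappa$. For growing $k$, our bound contains the factor $k^{\kappa/2}$, the typical size of the weight in the norm. For large $\kappa$ it therefore does not subsume what CHKW obtain from their remainder assumption. The next result shows that this factor is unavoidable under our assumptions.

### 3.3. Sharpness

Let $V$ be uniform on $\{-1,1\}^k$, $\zeta\sim N(0,I_{q-k})$, $X\sim N(0,I_k)$ and $Y\sim N(0,1)$, all independent. Set
$$
g(Z,\theta)=\begin{pmatrix}\theta-V\\ \zeta\,\sigma(\theta)\end{pmatrix},\qquad \sigma(\theta)=1-2\cdot\mathbf 1\{Y\le X^\top\theta\}. \tag{3}
$$
The first block identifies $\theta$. The second consists of median moments with irrelevant instruments. Let $\Theta$ be the unit ball, $\pi$ flat, and $\Pi_0$ the point mass at zero. Here $\Omega=I$, and we allow either $\widehat W=I$ or $\widehat W=\widehat\Omega^{-1}$.

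**Theorem 2 (Lower bound).** *There is $\delta_0>0$ with the following property. If $2k\le q$ and $kq^2/T\le\delta_0^2$, model (3) satisfies Assumptions 1–4 with $\ell=k$ and $s=q\vee\log T$. For each $\kappa\ge0$ there is $c>0$ such that*
$$
\liminf_{T\to\infty}\mathbb P\Big\{\inf_\varphi\|p_T-\varphi\|_{TVM(\kappa)}\ge c\,k^{\kappa/2}(kq^2/T)^{1/4}\Big\}>0.
$$
*The infimum is over all Gaussian densities for $\theta$, with or without restriction to $\Theta$.*

*Proof.* See Section 5.3.

Thus $kq^2/T\to0$ cannot be weakened even to $kq^2/T=O(1)$, whatever center and variance are used. When $q\ge\log T$, the rate in Theorem 1 is attained.

### 3.4. Verification of the assumptions

**Lemma 1 (Quantile moments).** *Let $g(Z,\theta)=\beta(\theta)+D^0+D^1\mathbf 1\{Y\le X^\top\theta\}$ with $\beta$ nonrandom. Suppose that*

* *$\mathbb E\exp\{(u^\top D^i)^2/C\}\le2$ for all unit $u$ and $i=0,1$;*
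* *$\|\mathbb EXX^\top\|\le C$, and $Y$ has conditional density at most $C$ given $(X,D^0,D^1)$;*
* *Assumption 1 holds with $W=\Omega^{-1}$, $\operatorname{diam}\Theta\le C$, and $s^2\le CT$.*

*Then Assumptions 2 and 3 hold with $\widehat W=\widehat\Omega^{-1}$, $\ell=k$ and $w_T=\sqrt{q/T}$.*

**Lemma 2 (Priors).** *Let Assumption 1 hold and $s^2\le CT$. Condition (2) holds for large $T$ and $s\ge C'q$, with $C'$ a large constant, in either of the following cases.*

1. *$\Theta$ is a ball with radius in $[c,C]$, $e^{-Cq}\le\pi\operatorname{vol}(\Theta)\le e^{Cq}$, and $\Pi_0\{\operatorname{dist}(\mu,\Gamma)\le C\sqrt{q/T}\}\ge e^{-Cq}$.*
2. *On the $c$-neighborhood of $\Gamma$, $\Pi_0$ has a density between $e^{-Cq}$ and $e^{Cq}$.*

*Proofs.* See Section 5.4.

The first case includes local priors $N(\mu_0,\Lambda/T)$ with $\mu_0\in\Gamma$ and $\Lambda$ bounded and possibly singular, as well as any mixture giving such a prior fixed positive weight. The second includes $N(0,I_q)$ when $\Gamma$ lies in a fixed ball. IV quantile regression at quantile $\tau$ with instruments $D$ corresponds to $\beta=0$, $D^0=\tau D$ and $D^1=-D$. Under these conditions, with $\log\pi$ as in Assumption 4, its quasi-posterior is asymptotically a Gaussian mixture whenever $kq^2/T\to0$.

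## 4. Conclusion

The Gaussian mixture approximation for plausible GMM requires neither smooth sample moments nor an assumed bound on the remainder. In the class of models studied here, $kq^2/T\to0$ is the sharp dimension condition for convergence in total variation. The analysis retains independent sampling and strong identification of $\theta$ given $\mu$. Weak identification and dependent data remain open.

## 5. Appendix: Proofs

### 5.1. A leave-one-out comparison

Let $\nu$ be a probability measure on a space $\mathcal X$. Let $h(x)\in\mathbb R^q$ and the positive semidefinite matrix $\Sigma(x)$ be bounded, measurable and nonrandom. Let $(X_t^0,X_t^1)$, $t\le T$, be i.i.d. pairs of jointly measurable random maps $\mathcal X\to\mathbb R^q$, with norms at most $b$. Put $\Delta_t=X_t^1-X_t^0$.

Fix $\iota\in\{0,1\}$, $c_0>0$ and $r\ge\sqrt q$. For $\tau\in[0,1]$, define the following functions of $x$:
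$$
\begin{aligned}
U_\tau&=h+T^{-1/2}\sum_t\{(1-\tau)X_t^0+\tau X_t^1\},\\
S_\tau&=\Sigma+\frac\iota T\sum_t\{(1-\tau)X_t^0X_t^{0\top}+\tau X_t^1X_t^{1\top}\},\\
\alpha&=\sum_{i=0,1}(c_0-\lambda_{\min}(S_i))_+,\qquad \widetilde S_\tau=S_\tau+\alpha I,\\
H_\tau&=\max_{\|\lambda\|\le r}\big\{\lambda^\top U_\tau-\tfrac12\lambda^\top\widetilde S_\tau\lambda\big\}.
\end{aligned}
$$
When $\alpha=0$ and the constraint does not bind, $H_\tau=\frac12U_\tau^\top S_\tau^{-1}U_\tau$.

**Lemma 3.** *Suppose that $rb\le C_0\sqrt T$ and that, for all $x,x'$, $i\in\{0,1\}$ and unit $u,v$,*
$$
r^2\,\mathbb E\big[|u^\top\Delta_1(x)||v^\top X_1^i(x')|\big]\le\eta,\qquad r\sqrt T\,\|\mathbb E\Delta_1(x)\|\le\eta. \tag{4}
$$
*Let $P$ be the random probability measure proportional to $e^{-H_0}\nu$. Then*
$$
\mathbb E\,P\big(e^{\gamma(H_1-H_0)}\big)\le e^{C\eta}\qquad\text{for }|\gamma|\le4,
$$
*where $C$ depends only on $c_0$ and $C_0$.*

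*Proof.* **Step 1: interpolation.** Since $\widetilde S_\tau\ge c_0I$, the maximizer $\lambda_\tau$ is unique. Put
$$
f_\tau=\frac{e^{\gamma(H_\tau-H_0)-H_0}}{\nu(e^{-H_0})},\qquad M(\tau)=\mathbb E\,\nu(f_\tau),
$$
so that $M(0)=1$. All quantities are bounded for fixed $T$, and $\alpha$ does not depend on $\tau$. The envelope theorem and symmetry among the observations give
$$
M'(\tau)=\gamma\,\mathbb E\,\nu(f_\tau\Psi),\qquad \Psi=\sqrt T\lambda_\tau^\top\Delta_1-\frac\iota2(\lambda_\tau^\top\Delta_1)\,\lambda_\tau^\top(X_1^0+X_1^1). \tag{5}
$$

**Step 2: removal of one observation.** A superscript $-$ means that $t=1$ is omitted from the sums, with the normalization by $T$ unchanged. Let $v_i$ be a unit eigenvector for the smallest eigenvalue of $S_i^-$. Fix $\tau$ and put
$$
n=\|X_1^0\|+\|X_1^1\|,\qquad \omega=n+\sum_{i=0,1}\ \sum_{y\in\{\lambda_0^-,\lambda_\tau^-,rv_i\}}|y^\top X_1^i|.
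$$
Then $\omega\le Crb\le C\sqrt T$. The variational formula for the smallest eigenvalue gives
$$
0\le\alpha^--\alpha\le T^{-1}\sum_i(v_i^\top X_1^i)^2.
$$
Hence $r^2|\alpha-\alpha^-|\le C\omega/\sqrt T$, and $r\|\widetilde S_\sigma-\widetilde S_\sigma^-\|\le2rn^2/T\le Cn/\sqrt T$ for $\sigma\in\{0,\tau\}$.

Adding the first-order inequalities for $\lambda_\sigma$ and $\lambda_\sigma^-$ yields
$$
\|\lambda_\sigma-\lambda_\sigma^-\|\le c_0^{-1}\big(\|U_\sigma-U_\sigma^-\|+r\|\widetilde S_\sigma-\widetilde S_\sigma^-\|\big)\le Cn/\sqrt T. \tag{6}
$$
As $b\le C\sqrt T$, it follows that $|\lambda_\sigma^\top X_1^i|\le C\omega$. Evaluating both objectives at both maximizers now gives
$$
|H_\sigma-H_\sigma^-|\le C\big(\omega/\sqrt T+\omega^2/T+r^2|\alpha-\alpha^-|\big)\le C\omega/\sqrt T\le C.
$$
The ratio of normalizing constants $\nu(e^{-H_0})/\nu(e^{-H_0^-})$ equals $P^-(e^{H_0^--H_0})$. Its logarithm is therefore at most $CP^-(\omega)/\sqrt T$ in absolute value. Consequently,
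$$
cf_\tau^-\le f_\tau\le Cf_\tau^-,\qquad |f_\tau-f_\tau^-|\le Cf_\tau^-\{\omega+P^-(\omega)\}/\sqrt T. \tag{7}
$$

**Step 3: averaging.** By (6), $|\lambda_\tau^\top\Delta_1|\le|\lambda_\tau^{-\top}\Delta_1|+C\|\Delta_1\|$. Together with (6) and (7), this shows that
$$
\big|f_\tau\Psi-f_\tau^-\sqrt T\lambda_\tau^{-\top}\Delta_1\big|\le Cf_\tau^-\big(|\lambda_\tau^{-\top}\Delta_1|+\|\Delta_1\|\big)\{\omega+P^-(\omega)\}. \tag{8}
$$
Let $\mathbb E_1$ integrate over observation 1 only. For vectors $y,\tilde y$ that do not depend on this observation, (4) gives
$$
\mathbb E_1\big[|y^\top\Delta_1(x)||\tilde y^\top X_1^i(x')|\big]\le\eta\|y\|\|\tilde y\|/r^2.
$$
The Euclidean norms in (8) reduce to this form. Indeed, $\|v\|=\sqrt{\pi/2}\,\mathbb E|\chi^\top v|$ for an auxiliary $\chi\sim N(0,I_q)$, and $\mathbb E\|\chi\|\le r$. We use independent copies of $\chi$ for the two factors.

Since $P^-$ does not depend on observation 1, the right side of (8) has $\mathbb E_1$-expectation at most $C\eta f_\tau^-$. Also $|\mathbb E_1\sqrt T\lambda_\tau^{-\top}\Delta_1|\le\eta$. By (5) and (7),
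$$
|M'(\tau)|\le C\eta\,\mathbb E\,\nu(f_\tau^-)\le C\eta M(\tau).
$$
Integration gives $M(1)\le e^{C\eta}$. ∎

### 5.2. Proof of Theorem 1

Put $\delta=s\sqrt{\ell/T}$. Steps 1–4 use only $\varepsilon_T=O(1)$, which implies $\delta\le C$ and $s\le C\sqrt T$.

Let $\mathcal E$ be the event that $\max_tF_t\le b$ and that the suprema in Assumption 3 are at most $K\sqrt s$, $K\sqrt\ell$ and $Kw_T$. By Assumption 2, $\mathbb P(\max_tF_t>b)\le C/b\to0$. Hence $\limsup\mathbb P(\mathcal E^c)$ is arbitrarily small for large $K$. We fix $K$, let constants depend on it, and work on $\mathcal E$ for large $T$. All weighting matrices then have eigenvalues in $[c,C]$.

**Step 1: geometry.** Write
$$
z=\sqrt T(\theta-\theta_\mu),\quad d=\sqrt T\{\mu-m(\theta_\mu)\},\quad a=\sqrt T\{m(\theta)-\mu\},\quad h=G_\mu z-d.
$$
Minimality of $\theta_\mu$ and convexity of $\Theta$ give $\|d\|\le C\rho$ and
$$
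d^\top A_\mu G_\mu z\le0. \tag{9}
$$
By Assumption 1, $\|a+d\|\asymp\|z\|\asymp\|G_\mu z\|$. By (9), $\|h\|_{A_\mu}^2\ge\|G_\mu z\|_{A_\mu}^2+\|d\|_{A_\mu}^2$. These facts and the Lipschitz property of $G$ give, on all of $\Theta\times\mathbb R^q$,
$$
\rho\asymp\|h\|\asymp\|z\|+\|d\|,\qquad \|a-h\|\le C\|z\|^2/\sqrt T. \tag{10}
$$

**Step 2: localization of $\rho$.** The densities of $p_T$ and $N_T$ relative to $\Pi$ are proportional to $e^{-H_p}$ and $e^{-H_N}$, where
$$
H_p=\tfrac12\|a+\xi(\theta)\|^2_{\widehat W(\theta)},\qquad H_N=\tfrac12\|h+\xi(\theta_\mu)\|^2_{W_\mu}+\log\frac{\pi(\theta)}{\pi(\theta_\mu)}.
$$
The last term is at most $Cs\|z\|/\sqrt T\le C\rho$ in absolute value. By (10), both functions lie between $c\rho^2-Cs$ and $C\rho^2+Cs$. Both normalizing constants are thus at least $e^{-Cs}\Pi(\rho\le\sqrt s)$.

By (2), each law gives mass at most $e^{-cj^2s+Cjs}$ to $\{j\sqrt s<\rho\le(j+1)\sqrt s\}$ for $j\ge1$. Choose a large constant $J$ and let $B=\{\rho\le J\sqrt s\}$. Summing over $j\ge J$ and using $s\ge\log T$,
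$$
(p_T+N_T)(1+\|z\|^\kappa;B^c)\le Ce^{-2s}\le Cs^{-\kappa/2}/T. \tag{11}
$$

**Step 3: localization of $z$.** Fix $\mu$ with $\|d\|\le C\sqrt s$, as holds on $B$. Under $N_T(\cdot\mid\mu)$, the variable $z$ has density proportional to $e^{-Q}$ on the convex set $\mathcal K=\sqrt T(\Theta-\theta_\mu)\ni0$, where
$$
Q(z)=\tfrac12\|G_\mu z\|^2_{W_\mu}+L(z),\qquad L(z)=z^\top G_\mu^\top W_\mu\{\xi(\theta_\mu)-d\}.
$$
Assumption 1 gives $\|\theta_\mu^\circ-\theta_\mu\|\le C\|d\|/\sqrt T$, so $\|W_\mu-A_\mu\|\le C(w_T+\sqrt{s/T})$. By (9) and Assumption 3, on $\mathcal K$,
$$
L(z)\ge-C\|z\|\big(\sqrt\ell+w_T\sqrt s+s/\sqrt T\big)\ge-C\sqrt\ell\,\|z\|.
$$
If $\ell=s$, this bound is immediate for $A_\mu=I$ as well. No other step depends on which of the two choices of $A_\mu$ is made.

It follows that $Q(z)-Q(z/2)\ge c\|z\|^2-C\ell$. Since $\mathcal K/2\subset\mathcal K$,
$$
\int_{\mathcal K}e^{c\|z\|^2-Q(z)}dz\le e^{C\ell}\int_{\mathcal K}e^{-Q(z/2)}dz\le e^{C\ell}2^k\int_{\mathcal K}e^{-Q(z)}dz.
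$$
Define the nonrandom sets $B_j=B\cap\{(j-1)\sqrt\ell\le\|z\|<j\sqrt\ell\}$, $j\ge1$. Markov's inequality gives
$$
N_T(B_j)\le Ce^{-cj^2}. \tag{12}
$$

**Step 4: comparison on $B_j$.** For each $j$ with $\Pi(B_j)>0$, apply Lemma 3 with $x=(\theta,\mu)$, $\nu=\Pi(\cdot\mid B_j)$, the function $h$ of Step 1, and
$$
X_t^0=\epsilon_t(\theta_\mu)\mathbf 1\{F_t\le b\},\qquad X_t^1=\epsilon_t(\theta)\mathbf 1\{F_t\le b\}.
$$
Take $(\iota,\Sigma)=(1,0)$ in case (a) and $(\iota,\Sigma)=(0,W(\theta_\mu)^{-1})$ in case (b). In case (a) we use the identity
$$
T^{-1}\sum_t\epsilon_t\epsilon_t^\top=\widehat\Omega+\xi\xi^\top/T. \tag{13}
$$
Choose $c_0$ small and $r$ a large multiple of $\sqrt s$. On $\mathcal E$ we then have $\alpha=0$ and $H_i=\frac12U_i^\top S_i^{-1}U_i$ for $i=0,1$. Assumption 2 gives $rb\le C\sqrt T$ and (4) with $\eta=Cj\delta$. Writing $P_j$ for the measure $P$ of the lemma, we obtain the unconditional bound
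$$
\mathbb E\,P_j\big(\cosh\{4(H_1-H_0)\}-1\big)\le e^{Cj\delta}-1. \tag{14}
$$

On $B_j$ we have $\|z\|\le C\sqrt s$ and $\|z\|\le j\sqrt\ell$. On $\mathcal E$, (10), (13) and the Lipschitz conditions give
$$
|H_N-H_0|\le C\Big(\frac{s\|z\|}{\sqrt T}+\frac{s^2}T\Big)\le Cj\delta,
$$
$$
|H_p-H_1|\le C\Big(\frac{\sqrt s\|z\|^2+s\|z\|}{\sqrt T}+\frac{s^2}T+sw_T\mathbf 1_{\text{case (b)}}\Big)\le Cj\varepsilon_T.
$$
In particular, $N_T(\cdot\mid B_j)\le e^{Cj\delta}P_j$. Put $R=H_N-H_p$. By convexity, on $B_j$,
$$
2\cosh(2R)\le\cosh\{4(H_1-H_0)\}+\cosh(Cj\varepsilon_T).
$$
Combining this with (12) and (14),
$$
\mathbb E\big[\mathbf 1_{\mathcal E}N_T(\cosh(2R)-1;B)\big]\le C\sum_je^{-cj^2}\big\{e^{Cj\delta}(e^{Cj\delta}-1)+\cosh(Cj\varepsilon_T)-1\big\}\le C\varepsilon_T^2. \tag{15}
$$

**Step 5: normalization.** Let $p^B$ and $N^B$ be the two laws conditioned on $B$, so that $dp^B/dN^B=e^R/N^B(e^R)$. Since $(e^R-1)^2\le2\{\cosh(2R)-1\}$ and $\varepsilon_T\to0$, (15) shows that on $\mathcal E$
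$$
N^B(e^R)=1+O_p(\varepsilon_T),\qquad \|dp^B/dN^B-1\|_{L^2(N^B)}=O_p(\varepsilon_T).
$$
By (12), $N^B\{(1+\|z\|^\kappa)^2\}\le C\ell^\kappa$. The Cauchy–Schwarz inequality gives $\|p^B-N^B\|_{TVM(\kappa)}=O_p(\ell^{\kappa/2}\varepsilon_T)$. By (11), removing the conditioning costs at most $C/T\le C\varepsilon_T$. As $K$ is arbitrary, the theorem follows. ∎

### 5.3. Proof of Theorem 2

In this proof, $\delta=q\sqrt{k/T}\le\delta_0\le1$. Assumption 1 holds because $m(\theta)=(\theta^\top,0)^\top$ and $W=I$. Lemma 1 gives Assumptions 2 and 3, and we may take $w_T=0$ when $\widehat W=I$. The ratio of probabilities in (2) is at most $(u/\sqrt s)^k\le e^{u\sqrt s}$. Also $\varepsilon_T=O(1)$, so (11) and (15) apply. Subscripts 1 and 2 on $\xi$ and $\widehat W$ refer to the two blocks of moments.

Draw $\chi_1,\chi_2,\chi_3\sim N(0,I_k)$ independently of each other and of the data. With $\bar V$ the sample mean of the $V_t$, define
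$$
\theta_e=\bar V+(3T)^{-1/2}\sum_{i=1}^3e_i\chi_i\quad(e\in\{-1,1\}^3),\qquad \mathcal Af=\sum_ee_1e_2e_3f(\theta_e).
$$
The operator $\mathcal A$ annihilates quadratic polynomials. Given the data, each $\theta_e$ has the density $\varphi_0$ of $N(\bar V,I/T)$. Moreover, $\max_e\|\theta_e\|\to_p0$.

**Step 1: $\varphi_0(\theta_e)/p_T(\theta_e)=O_p(1)$.** The law $N_T$ is the restriction to $\Theta$ of a Gaussian $\varphi_1$. Under $\varphi_1$, the variable $y=\sqrt T(\theta-\bar V)$ has precision $\widehat W_{11}$ and mean $-\widehat W_{11}^{-1}\widehat W_{12}\xi_2$, all evaluated at zero. Since $\|\widehat W(0)-I\|=O_p(\sqrt{q/T})$, we have
$$
\mathrm{KL}(\varphi_0\|\varphi_1)=O_p(q^2/T)=O_p(1),\qquad \varphi_1(\Theta)\to_p1.
$$
On $B$, $N_T/p_T=e^{-R}N_T(e^R;B)/p_T(B)$. By (11) and (15), this ratio is $O_p(1)$ at a draw from $\varphi_1$. Bounded Kullback–Leibler divergence transfers this bound to a draw from $\varphi_0$, and also makes $\varphi_0/\varphi_1=O_p(1)$ at that draw. Since $\varphi_1\le N_T$ on $\Theta$, the claim follows.

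**Step 2: the criterion is not quadratic.** Conditionally on everything except the $\zeta_t$, the variable $\mathcal A\|\xi_2\|^2$ is a sum of $q-k$ independent Gaussian quadratic forms with the $T\times T$ matrix
$$
M_{tt'}=T^{-1}\sum_ee_1e_2e_3\,\sigma_t(\theta_e)\sigma_{t'}(\theta_e).
$$
This matrix has zero trace, so the sum is centered with variance $2(q-k)\|M\|_F^2$. Let $n_0$ count the observations whose eight signs $\sigma_t(\theta_e)$ agree. Let $n_1$ count those where exactly one sign differs from the other seven. Then $\|M\|_F^2\ge4n_0n_1/T^2$.

An observation is of the second kind if $Y_t$ lies between the two largest values of $X_t^\top\theta_e$. These values differ by $2\min_i|X_t^\top\chi_i|/\sqrt{3T}$. For small $c$, the event $\min_i\|\chi_i\|\ge c\sqrt k$ has probability at least $3/4$. On this event, when all $\|\theta_e\|\le1$, an observation is of the second kind with conditional probability at least $c\sqrt{k/T}$. The probability that its signs disagree is at most $C\max_e\|\theta_e\|$.

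Given the points $\theta_e$, both counts are binomial. Hence, for large $T$, $n_0\ge T/2$ and $n_1\ge c\sqrt{kT}$ with probability at least $1/2$, and the conditional variance is then at least $c\delta$. A centered Gaussian quadratic form has fourth moment at most 15 times its squared variance. The Paley–Zygmund inequality gives an absolute $c_1>0$ with
$$
\mathbb P\big(|\mathcal A\|\xi_2\|^2|\ge c_1\sqrt\delta\big)\ge c_1. \tag{16}
$$

**Step 3: the estimated weight.** Let $x=(y,\xi_2(\theta))$ and $x_0=(y,\xi_2(0))$. Up to a quadratic polynomial in $\theta$, $-2\log p_T(\theta)$ equals $\|\xi_2(\theta)\|^2+E(\theta)$, where
$$
E(\theta)=x^\top\{\widehat W(\theta)-\widehat W(0)\}x+(x-x_0)^\top\{\widehat W(0)-I\}(x+x_0).
$$
This term vanishes if $\widehat W=I$. Otherwise, take $\theta=\theta_e$. The expected number of $t$ with $\sigma_t(\theta)\ne\sigma_t(0)$ is at most $C\sqrt{kT}$. Therefore $\mathbb E\|x-x_0\|^2\le C\delta$, while $\mathbb E\|x\|^2=\mathbb E\|x_0\|^2=q$.

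Between $0$ and $\theta$, the left side of (13) changes only in its off-diagonal block $-T^{-1}\sum_t\zeta_t\sigma_tV_t^\top$ and the transpose of that block. The change has expected squared Frobenius norm at most $Ck\delta/T$. Hence $\|\widehat W(\theta)-\widehat W(0)\|=O_p(\sqrt{k\delta/T}+q/T)$, and
$$
E(\theta_e)=O_p\big(q\sqrt{k\delta/T}+q^2/T+q\sqrt{\delta/T}\big)=O_p(\delta^{3/2}).
$$
The constants do not depend on $\delta_0\le1$. For small $\delta_0$, (16) thus gives $|\mathcal A\log p_T|\ge c_1\sqrt\delta/4$ with probability at least $c_1/2$.

**Step 4: conclusion.** For small $c$, with probability at least $c_1/4$, the last inequality holds and every $e$ satisfies
$$
\theta_e\in\Theta,\qquad p_T(\theta_e)\ge c\varphi_0(\theta_e),\qquad \|\sqrt T\theta_e\|\ge c\sqrt k.
$$
Call this event $\mathcal F$. Every Gaussian $\varphi$ has $\mathcal A\log\varphi=0$. On $\mathcal F$, some $e$ therefore has $|\log(p_T/\varphi)(\theta_e)|\ge c_1\sqrt\delta/32$, and hence $|p_T-\varphi|(\theta_e)\ge c\sqrt\delta\,\varphi_0(\theta_e)$. Integrating over the $\chi_i$ gives, simultaneously for all $\varphi$,
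$$
8\|p_T-\varphi\|_{TVM(\kappa)}\ge c\,k^{\kappa/2}\sqrt\delta\ \mathbb P(\mathcal F\mid\text{data}).
$$
The conditional probability is at least $c_1/8$ with probability at least $c_1/8$. ∎

### 5.4. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The term $\beta$ does not affect $\epsilon_t$ or $\widehat\Omega$, so we omit it from $g$.

**Step 1: Assumption 2.** Given $(X,D^0,D^1)$, the indicators at $\theta$ and $\theta'$ differ with probability at most $C|X^\top(\theta-\theta')|$. Also $|v^\top\epsilon_1(\theta'')|\le|v^\top D^0|+|v^\top D^1|+C$. Hölder's inequality then gives the first part of Assumption 2, including the contribution from centering.

A net of the unit sphere gives $\mathbb P(F_1>C\sqrt q+x)\le Ce^{-cx^2}$. Since $\sqrt{T/s}\ge c(\sqrt q\vee T^{1/4})$, the second part follows when the constant in $b$ is large.

**Step 2: first moments.** The sets $\{Y\le X^\top\theta\}$ have VC dimension $O(k)$. Their covering numbers at radius $x<1$, in $L^2$ of any probability measure, are at most $(C/x)^{Ck}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

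Let $\mathcal U\subset\{\|u\|\le C\}$ have covering numbers at most $(C/x)^{n}$, with $n\ge k$. Put $L^2=\sum_i\|T^{-1}\sum_tD_t^iD_t^{i\top}\|$. A net and Bernstein's inequality give $\mathbb EL\le C$. First cover $\mathcal U$. For each center $u$, cover the indicators under the empirical measure weighted by $(u^\top D^1)^2$. This covers $\{u^\top g(\cdot,\theta)\}$ in empirical $L^2$, at radius $CLx$, with $(C/x)^{Cn}$ functions. Symmetrization and Dudley's entropy bound (ibid., Lemma 2.3.1 and Corollary 2.2.8) give
$$
\mathbb E\sup_{u\in\mathcal U,\,\theta\in\Theta}|u^\top\xi(\theta)|\le C\sqrt n.
$$
The unit sphere has $n=q$. The set $\{W(\theta)G(\theta)v:\theta\in\Theta,\|v\|\le1\}$ is a Lipschitz image of a bounded subset of $\mathbb R^{2k}$, so it has $n=2k$. This proves the first two bounds in Assumption 3.

**Step 3: second moments.** Fix a unit $u$ and let
$$
\mathcal Z_u=\sup_\theta\Big|T^{-1}\sum_t\{u^\top g(Z_t,\theta)\}^2-\mathbb E\{u^\top g(Z_1,\theta)\}^2\Big|.
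$$
Each square is a fixed sub-exponential variable plus another such variable times the indicator. The VC bound therefore gives $\mathbb E\mathcal Z_u\le C\sqrt{k/T}$. For a class whose envelope has bounded sub-exponential norm, Theorem 4 of Adamczak (2008) gives
$$
\mathbb P\big\{\mathcal Z_u>2\mathbb E\mathcal Z_u+C(\sqrt{x/T}+x\log T/T)\big\}\le4e^{-x}.
$$
Take $x$ to be a large multiple of $q$, and use a $1/4$-net of the sphere with at most $9^q$ points. The sample second-moment matrix then converges uniformly at rate $\sqrt{q/T}$. By Step 2 and $\|\mathbb Eg\|\le C$, so does $\widehat\Omega$. By Assumption 1, so does its inverse. Finally, $\sqrt{q/T}\le C\sqrt{k/s}$ because $s^2\le CT$. ∎

*Proof of Lemma 2.* In case 1, for every $\mu$ the set $\{\theta:\rho\le u\}$ has diameter at most $Cu/\sqrt T$. Its prior mass is thus at most $e^{Cq}(Cu/\sqrt T)^k$. If $\operatorname{dist}(\mu,\Gamma)\le C\sqrt{q/T}$ and $s\ge C'q$, then $\{\theta:\rho\le\sqrt s\}$ contains a ball of radius $\frac12\sqrt{q/T}$. The ratio of probabilities in (2) is therefore at most $e^{Cq}(Cu/\sqrt q)^k\le e^{Cu\sqrt s}$.

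In case 2, integrate over $\mu$ first. For $u\le c\sqrt T$, the ratio is at most $e^{Cq}(u/\sqrt s)^q\le e^{Cu\sqrt s}$. For larger $u$,
$$
\Pi(\rho\le\sqrt s)\ge e^{-Cq}T^{-q/2}\ge e^{-Cu\sqrt s},
$$
because $q\log T\le C\sqrt{qT}$. ∎
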